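# Exact Regret Exponents for Calibrated Ratings in a Fixed Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the calibrated preference bandit of Anonymous (2027), a known scale and offset can saturate a user's binary ratings. When the calibration has tail index $\rho<1$, their algorithm has regret $\widetilde O(T^{1/(1+\rho)})$ from ratings and $\widetilde O(\sqrt T)$ from comparisons. We determine how far the first exponent can be lowered in a *fixed environment*: the context distribution and calibration rule do not change with $T$, the tail condition holds at every horizon, and the scale is bounded away from zero. The dimension and number of arms are fixed and at least two, and constants may depend on the environment.

For $\rho<1$, a rating algorithm can have regret $T^{p+o(1)}$ for each parameter and $T^{q+o(1)}$ uniformly over parameters, in every fixed environment, if and only if

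$$p\ge\frac12,\qquad q\ge\frac2{3+\rho},\qquad q+\frac{1+\rho}{2}\,p\ge1 .$$

Both optimal exponents are below $1/(1+\rho)$, but they cannot be attained together. Our algorithm also has polylogarithmic regret for almost every parameter. For contexts uniform on a sphere, comparisons incur average regret at least $T^{1/3-o(1)}$ for almost every parameter, along horizons that are powers of two.

## 1 Introduction

A user whose standards are very strict in some context rejects nearly every response, even when the responses differ greatly in quality. Anonymous (2027) models this by passing linear utilities through a known, context-dependent affine map and then a logistic link. Extreme calibrations are rare, at a rate described by an index $\rho$. Their algorithm, BinPilot, sorts rounds by degree of saturation and runs a separate learner in each bin. Its regret from ratings is $\widetilde O(\sqrt T+T^{1/(1+\rho)})$. They report a matching lower bound and conclude that comparisons have an asymptotic minimax advantage.

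Their tail condition is imposed at one horizon, so a worst case may use a different environment for each $T$. A deployed system faces one environment while $T$ grows. We ask what saturation costs in that situation.

The answer changes because moderate rounds carry information about saturated ones. That information can be expensive: an arm that competes only on saturated contexts must be tested on moderate contexts, where it is known to be bad. The best balance gives new exponents. All the following results concern fixed environments (Assumption 2.1), and the exponents are stated for $\rho<1$.

- **A trade-off lower bound.** We construct one environment in which regret at most $M$ at a particular parameter forces regret of roughly $TM^{-(1+\rho)/2}$ at a nearby one. Its minimax regret is at least $T^{2/(3+\rho)}$, up to logarithms, at every large horizon.
- **A matching algorithm.** One family of algorithms attains the whole trade-off without knowing the environment or the tail rates. One endpoint has minimax regret $\widetilde O(T^{2/(3+\rho)})$. The other has regret $\widetilde O(\sqrt T)$ for every parameter, with a parameter-dependent constant, however small $\rho$ is. Algorithms that keep the bins separate cannot lower either exponent below $1/(1+\rho)$.
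- **A reversal for typical parameters.** The same algorithms have polylogarithmic regret for almost every parameter, with no diversity or margin assumption. On spherical contexts, the average regret of comparisons has exponent at least $1/3$ for almost every parameter.

**Comparison with related work.** The closest work is Anonymous (2027), which builds on the estimator of Bae & Lee (2026). We improve its horizon exponent under Assumption 2.1, but do not address its dependence on dimension and number of arms. Zou et al. (2026) also exhibit an intercept that saturates ratings and cancels in comparisons. Ben Yahmed et al. (2026) and Zhang et al. (2026) remove worst-case curvature from the leading term of dueling regret. We know of no earlier characterization of the fixed-environment exponents.

Several ingredients are borrowed. Weighing regret against information comes from information-directed sampling (Russo & Van Roy, 2014). We use the gap surrogate of Kirschner & Krause (2018), who show why heteroscedastic noise can make suboptimal actions worth playing; see also Lattimore & Szepesvári (2017). Likelihood confidence sets are standard (Lee et al., 2024), as is the fact that pessimism needs accuracy only at an optimal action (Jin et al., 2021). Logarithmic or smaller regret is known under margin, diversity or spanning conditions (Goldenshluger & Zeevi, 2013; Hao et al., 2020; Bastani et al., 2021). We show that suitable conditions hold automatically for almost every parameter. The distinction between individual and minimax rates follows Antos & Lugosi (1998) and Bousquet et al. (2021), and Lattimore (2015) studies regret frontiers in ordinary bandits. Our almost-everywhere lower bound uses a volume argument in the style of Rissanen (1986).

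## 2 Preliminaries and Problem Formulation

**Notation.** Let $\sigma(s)=(1+e^{-s})^{-1}$ and $\|x\|_V^2=x^\top Vx$. Unmarked norms are Euclidean. The parameters $d,K\ge2$ and $L,S,a,b>0$ are fixed throughout. The symbols $\widetilde O$ and $\lesssim$ hide a factor $C(\log T)^C$, where $C$ depends only on these parameters and the environment. A subscript $\Theta$ allows $C$ to depend on the arm parameters too.

### 2.1 Problem Setup

We use the model of Anonymous (2027). Contexts $z_t\in\mathbb R^d$, with $\|z_t\|\le L$, are drawn from a distribution $\mathcal F$ independently of the past. A calibration rule maps $(z_1,\dots,z_t)$ to a sensitivity $\alpha_t>0$ and an offset $\beta_t$. The learner sees $(z_t,\alpha_t,\beta_t)$ before acting. The unknown parameter $\Theta=(\theta_1,\dots,\theta_K)$ lies in $\mathcal B=\{\Theta:\max_i\|\theta_i\|\le S\}$, and arm $i$ has score

$$s_{t,i}=\alpha_t\langle z_t,\theta_i\rangle+\beta_t .$$

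**Feedback and regret.** Under ratings, the learner plays $a_t$, observes $R_t\sim\mathrm{Bernoulli}(\sigma(s_{t,a_t}))$, and pays $\max_i s_{t,i}-s_{t,a_t}$. Under comparisons, it plays a possibly repeated pair $(a_t,b_t)$, observes a Bernoulli variable with mean $\sigma(s_{t,a_t}-s_{t,b_t})$, and pays the average of the two score gaps. We write $\mathcal R_T(\Theta)$ for expected total regret. Feedback means ratings unless stated otherwise. The *latent gap* of arm $i$ at $z$ is $\max_j\langle z,\theta_j-\theta_i\rangle$.

An *environment* consists of $\mathcal F$ and the calibration rule. Algorithms may be randomized and may know $T$. In our lower bounds they may also know the environment.

**Assumption 2.1 (Fixed environment).** The environment does not depend on $T$. There are constants $C_\alpha,C_\beta,\underline\alpha>0$ such that almost surely, for all $n\ge1$ and $x\ge0$,

$$|\{t\le n:\alpha_t\ge x\}|\le C_\alpha ne^{-ax},\qquad |\{t\le n:|\beta_t|\ge x\}|\le C_\beta ne^{-bx},\qquad \alpha_n\ge\underline\alpha .$$

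The first two conditions are Assumption 2.2 of Anonymous (2027), required at each horizon. The third is added so that unsaturated rounds are informative. Put

$$\rho=\Big(\frac{LS}a+\frac1b\Big)^{-1},\qquad \gamma=\min\{\rho,1\}.$$

Thus $\rho$ is their pointwise index $\rho_{\rm pt}$.

**Objective: attainable exponents.** An algorithm *attains* $(p,q)$ if, in every fixed environment,

$$\mathcal R_T(\Theta)\le T^{p+o(1)}\ \text{ for each }\Theta\in\mathcal B,\qquad \sup_{\Theta\in\mathcal B}\mathcal R_T(\Theta)\le T^{q+o(1)} .$$

The first $o(1)$ may depend on $\Theta$.

## 3 The Algorithm

### 3.1 Pricing information

The algorithm pools all ratings of each arm. It explores an arm when the information on offer, valued at a price $M_t$, exceeds an upper bound on that arm's gap. Otherwise it plays pessimistically. The price rises with the regret that pessimistic play may have caused.

**Confidence intervals.** Let $x_t=\alpha_tz_t$, $h_t=S\|x_t\|+|\beta_t|$ and $\kappa_t=1/\sigma'(h_t)$. Let $\mathcal L_{t,i}(\theta)$ be the negative log-likelihood of the ratings of arm $i$ before round $t$. Set $\iota=\log(KT(3T^2)^d)$ and $\Gamma=2\iota+2$. Starting from $\mathcal C_{1,i}=\{\theta:\|\theta\|\le S\}$, define

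$$\mathcal C_{t,i}=\Big\{\theta\in\mathcal C_{t-1,i}:\ \mathcal L_{t,i}(\theta)\le\min_{\mathcal C_{t-1,i}}\mathcal L_{t,i}+\Gamma\Big\}.$$

These sets are nonempty, compact, convex and nested. Let $u_{t,i}(x)$ and $l_{t,i}(x)$ be the maximum and minimum of $\langle x,\theta\rangle$ over $\mathcal C_{t,i}$. Arm $i$ is *active* at $x$ if $u_{t,i}(x)\ge\max_jl_{t,j}(x)$. Define

$$w_{t,i}(x)=u_{t,i}(x)-l_{t,i}(x),\qquad g_{t,i}(x)=\max_ju_{t,j}(x)-l_{t,i}(x),$$

$$c_t(x)=\min_ig_{t,i}(x)\cdot\mathbf 1\{\text{at least two arms are active at }x\}.$$

An omitted argument means $x=x_t$.

> **Algorithm 1** (parameter $p\in[1/2,1]$). Set $A_1=1$. In round $t$:
>
> 1. **Pricing.** Set $M_t=\min\{T^p,A_t\}$. Call an arm $i\in[K]$, active or not, *eligible* if $M_tw_{t,i}^2>\kappa_tg_{t,i}$.
> 2. **Exploration.** If some arm is eligible, play an eligible arm with the largest $w_{t,i}$ and set $A_{t+1}=A_t$.
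> 3. **Commitment.** Otherwise play an arm with the largest $l_{t,i}$ and set $A_{t+1}=A_t+c_t$.

### 3.2 Regret guarantees

**Theorem 3.1 (Regret upper bounds).** *In every fixed environment, Algorithm 1 satisfies:*

1. $\sup_{\Theta\in\mathcal B}\mathcal R_T(\Theta)=\widetilde O\big(T^{2/(3+\gamma)}+T^{1-(1+\gamma)p/2}\big)$;
2. $\mathcal R_T(\Theta)=\widetilde O_\Theta(T^p)$ *for every* $\Theta\in\mathcal B$;
3. $\mathcal R_T(\Theta)=\widetilde O_\Theta(1)$ *for Lebesgue-almost every* $\Theta\in\mathcal B$.

The proof is in Appendices A and B.

*Remark 3.1 (Weaker assumptions).* With $p=1$, the algorithm keeps the rate $\widetilde O(T^{1/(1+\gamma)})$ under the original single-horizon tail condition, with no floor on $\alpha_t$. This is Lemma A.2 with $n=T$. The floor is also unnecessary in Theorem 3.1 when $\alpha_t$ is a fixed function of $z_t$ alone. Indeed, replacing $(z_t,\alpha_t)$ by $(\min\{\alpha_t,1\}z_t,\max\{\alpha_t,1\})$ changes neither the scores nor the algorithm. The proof uses only i.i.d. contexts independent of the past and the three inequalities of Assumption 2.1.

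**Theorem 3.2 (Regret lower bounds).**

1. *Let $\rho<1$. There are a fixed environment, parameters $\Theta^\epsilon\in\mathcal B$ for $0<\epsilon\le1/3$, and constants $c,T_0>0$ with the following property. For all $T\ge T_0$, $\epsilon\in[1/\log T,1/3]$ and $M\in[1,T]$, every algorithm with $\mathcal R_T(\Theta^\epsilon)\le M$ has*
$$\sup_{\Theta\in\mathcal B}\mathcal R_T(\Theta)\ge\frac{c\,T^{1-6\epsilon^2}}{M^{(1+\rho)/2}\log^5T}.$$
2. *For any $\rho>0$, there is a fixed environment in which every algorithm, under either protocol, has a parameter $\Theta$ with $\mathcal R_T(\Theta)>\sqrt T/\log T$ for infinitely many $T$.*

Section 4 describes the first environment, and Appendix C proves both parts.

**Corollary 3.3 (Exact frontier).** *A pair $(p,q)$ is attainable from ratings if and only if*

$$p\ge\frac12,\qquad q\ge\frac2{3+\gamma},\qquad q+\frac{1+\gamma}2\,p\ge1 .$$

*Proof.* Sufficiency is Theorem 3.1 with parameter $\min\{p,1\}$. Theorem 3.2(2) gives $p,q\ge1/2$, which settles necessity for $\rho\ge1$.

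Let $\rho<1$. Take $\epsilon=1/\log T$ and $M=T^{2/(3+\rho)}$ in Theorem 3.2(1). Whether or not $\mathcal R_T(\Theta^\epsilon)\le M$, the worst-case regret is $\Omega(M/\log^5T)$. This gives the second inequality. The third is automatic for $p\ge1$. For $p<1$, fix a small $\epsilon$, take $M=T^{p+\epsilon}$, and let $T\to\infty$ and then $\epsilon\to0$. ∎

*Remark 3.2 (Size of the improvement).* For $\rho<1$, the frontier is the segment from $(\frac12,\frac{3-\rho}4)$ to $(\frac2{3+\rho},\frac2{3+\rho})$. The slow tail rates in the experiments of Anonymous (2027), $(a,b)=(2,0.05)$ with $LS=1$, give $1/(1+\rho)\approx0.953$. The endpoints are then approximately $(0.5,0.738)$ and $(0.656,0.656)$.

Pooling is necessary for this gain. Call an algorithm *binwise* if its action depends on past feedback only through rounds with the current value of $\lfloor LS\alpha_t+|\beta_t|\rfloor$. Pointwise BinPilot is binwise.

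**Proposition 3.4 (Binwise algorithms).** *If a binwise algorithm attains $(p,q)$, then $p,q\ge1/(1+\rho)$.*

For comparisons, the bound of Anonymous (2027) and Theorem 3.2(2) show that the attainable region is $p,q\ge1/2$. Comparisons therefore keep a minimax advantage when $\rho<1$. At typical parameters the order can reverse, as Theorem 3.1(3) and the next result show.

**Theorem 3.5 (Comparisons at typical parameters).** *Consider any fixed environment with contexts uniform on the sphere of radius $L$. For every comparison algorithm and Lebesgue-almost every $\Theta\in\mathcal B$, the average regret satisfies $\mathcal R_T(\Theta)\ge T^{1/3-o(1)}$ as $T\to\infty$ through powers of two.*

These two results are proved in Appendices C.3 and C.4.

## 4 The Hard Environment

Let $\rho<1$. We use the first two coordinates and set all others to zero.

**Contexts and calibration.** Draw independent $r_t\in(0,1]$ with $\mathbb P(r_t\le x)=x^\rho$, and set $z_t=L(\cos r_t,\sin r_t)$. For a constant $C_1\ge4$, call a sequence $y_1,\dots,y_n$ *admissible* if

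$$|\{t\le n:y_t\le x\}|\le C_1nx^\rho\quad\text{for all }x\in(0,1].$$

Set $y_t=\max\{r_t,1/t\}$ until the first round in which this would violate admissibility. From that round on, set $y_t=1$. Define

$$\alpha_t=1+\frac\rho a\log\frac1{y_t},\qquad \beta_t=-\frac\rho b\log\frac1{y_t}.$$

Every prefix is admissible, so Assumption 2.1 holds with $C_\alpha=C_1e^a$, $C_\beta=C_1$ and $\underline\alpha=1$. Appendix C.1 chooses $C_1$ so that, with probability at least $1/2$, the switch never occurs.

**Arm parameters.** Put $\theta(\varphi)=-S(\cos\varphi,\sin\varphi)$. Let $\Theta(\vartheta,\epsilon)$ assign $\theta(\vartheta+\epsilon)$ to arm 2 and $\theta(\vartheta-\epsilon)$ to every other arm. At the context with angle $r$,

$$\langle z,\theta_1-\theta_2\rangle=2LS\sin(r-\vartheta)\sin\epsilon. \tag{1}$$

The reference parameter is $\Theta^\epsilon=\Theta(0,\epsilon)$, under which arm 2 is never optimal. The alternative $\Theta(\Delta,\epsilon+\Delta)$ changes only arm 2 and makes it optimal for $r<\Delta$.

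**Intuition.** Playing arm 2 at angle $r$ costs about $r$ and yields divergence about $r\Delta^2$. Every context thus offers the same information per unit of regret, and a budget $M$ cannot detect $\Delta\ll M^{-1/2}$. Missing the alternative costs about $\Delta$ in each of $T\Delta^\rho$ rounds.

## 5 Conclusion

In a fixed environment with $\rho<1$, the rating exponent $1/(1+\rho)$ can be lowered to $2/(3+\rho)$ uniformly over parameters, or to $1/2$ for each parameter. Corollary 3.3 gives the exact conflict between these goals. The results concern growth in $T$. Their constants depend on the environment and may be large, and we have not optimized the dependence on $d$ and $K$.

## A Confidence Analysis

We may assume that $T$ exceeds a constant. "With high probability" means with probability $1-O(1/T)$. A round $t\le T$ is *late* if $t\ge C(\log T)^C$ for a sufficiently large constant $C$, and *$\Theta$-late* if $C$ may depend on $\Theta$.

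Assumption 2.1 gives $\alpha_t,h_t=O(\log T)$ for $t\le T$. Hence failure events and rounds that are not late contribute only polylogarithmic regret.

If $h_t\ge x$, then $\alpha_t\ge\rho x/a$ or $|\beta_t|\ge\rho x/b$. Also $e^{h_t}\le\kappa_t\le4e^{h_t}$. For a constant $C_0$, therefore,

$$|\{t\le n:\kappa_t\ge k\}|\le C_0nk^{-\rho}\qquad(k\ge1). \tag{2}$$

Integrating gives

$$\sum_{t\le n}\min\{\kappa_t,k\}\lesssim nk^{1-\gamma}\qquad(1\le k\le T). \tag{3}$$

### A.1 Confidence sets and accounting

Let $V_{t,i}=S^{-2}I+\sum_{s<t:\,a_s=i}x_sx_s^\top/\kappa_s$.

**Lemma A.1.** *With high probability, $\theta_i\in\mathcal C_{t,i}$ and $w_{t,i}(x)\lesssim\|x\|_{V_{t,i}^{-1}}$ for all $t\le T$, $i$ and $x$, and*

$$\sum_{t\le T}w_{t,a_t}^2/\kappa_t\lesssim1. \tag{4}$$

*Proof.* Fix $i$. Let $D_t(\theta)=\mathcal L_{t,i}(\theta)-\mathcal L_{t,i}(\theta_i)$ and $Q_t(\theta)=\sum_{s<t:\,a_s=i}\langle x_s,\theta-\theta_i\rangle^2/\kappa_s$. Put $\psi(\zeta)=\log(1+e^\zeta)$, so that $\psi''=\sigma'$. Two Bernoulli laws with logits $\zeta,\zeta'\in[-h_s,h_s]$ have Hellinger affinity

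$$\exp\Big(\psi\big(\tfrac{\zeta+\zeta'}2\big)-\tfrac{\psi(\zeta)+\psi(\zeta')}2\Big)\le\exp\Big(-\frac{(\zeta-\zeta')^2}{8\kappa_s}\Big).$$

Thus $\exp(Q_t(\theta)/8-D_t(\theta)/2)$ is a supermartingale for each $\|\theta\|\le S$.

Take an $S/T^2$-net of the ball with at most $(3T^2)^d$ points. By Ville's inequality, with probability at least $1-1/T$, we have $Q_t\le4D_t+8\iota$ for all arms, rounds and net points. Since $h_s\le T$, rounding $\theta$ to a net point $\theta'$ changes each logit by at most $1/T$. So $|D_t(\theta)-D_t(\theta')|\le1$ and $Q_t(\theta)\le2Q_t(\theta')+1$. On the whole ball,

$$0\le Q_t(\theta)\le8(D_t(\theta)+\Gamma).$$

By induction on $t$, $\theta_i\in\mathcal C_{t,i}$ and every $\theta\in\mathcal C_{t,i}$ has $D_t(\theta)\le\Gamma$. Hence $\|\theta-\theta_i\|_{V_{t,i}}^2\le16\Gamma+4$, which bounds the widths.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{s\le n}\|v_s\|^2_{V_s^{-1}}\le2d\log(1+n)$ whenever $\|v_s\|\le1/S$ and $V_s=S^{-2}I+\sum_{r<s}v_rv_r^\top$. It applies to $v_s=x_s/\sqrt{\kappa_s}$ because $h_s^2\le e^{h_s}$. Summing over arms proves (4). ∎

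We work on this event throughout Appendices A and B. Let $\mathrm{Reg}(n)$ be the realized regret of the first $n$ rounds.

**Lemma A.2.** *For all $n\le T$:*

1. *Exploration rounds up to $n$ have total regret $\lesssim M_n$. Moreover, $\mathrm{Reg}(n)+\sum_{t\le n}c_t\lesssim A_{n+1}$.*
2. *The regret of a commitment round is at most $c_t\le\min\{\kappa_t/M_t,\max_iw_{t,i}\}$. It is also at most $w_{t,i}$ for each optimal arm $i$.*
3. $A_{n+1}\lesssim n^{1/(1+\gamma)}+nT^{-p\gamma}\lesssim n^{1-\gamma/2}$.

*Proof.* Consider a commitment round. The played arm and all optimal arms are active, so the regret is zero if only one arm is active. Otherwise it is at most $g_{t,a_t}=c_t$. An arm $j$ maximizing $u_{t,j}$ has $g_{t,j}=w_{t,j}$. It is not eligible, so $c_t\le w_{t,j}\le\kappa_t/M_t$. For an optimal arm $i$, the regret is at most $u_{t,i}-l_{t,a_t}\le w_{t,i}$. This proves part 2.

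In an exploration round, both the regret and $c_t$ are at most $g_{t,a_t}\le M_tw_{t,a_t}^2/\kappa_t$. Part 1 follows from (4), since $M_t$ is nondecreasing and $M_n\le A_{n+1}$.

For part 3, let $M=\max\{1,\min\{T^p,A_{n+1}/2\}\}$. Increments of $A_t$ are $O(\log T)$, so rounds with $A_t<A_{n+1}/2$ add at most $A_{n+1}/2+O(\log T)$ in total. All other rounds have $M_t\ge M$. Therefore

$$A_{n+1}\lesssim1+\sum_{\text{commitment rounds }t\le n:\ M_t\ge M}c_t . \tag{5}$$

Each summand is $\lesssim\min\{\kappa_t,M\}/M$. By (3), $A_{n+1}\lesssim1+nT^{-p\gamma}+nA_{n+1}^{-\gamma}$, which gives the first bound. The second uses $p\ge1/2$ and $1/(1+\gamma)\le1-\gamma/2$. ∎

A history-dependent rule can produce bursts of saturated rounds. The next lemma shows that the price has already risen before such a burst.

**Lemma A.3.** *With high probability, $M_t\lesssim M_{\lceil t/2\rceil}$ for all $3\le t\le T$.*

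*Proof.* The function $c_s(\cdot)$ is determined before round $s$ and is positively homogeneous. It is nonincreasing in $s$ because the confidence sets are nested. Hence the conditional mean $\bar c_s=\int c_s(z)\,d\mathcal F(z)$ of $c_s(z_s)\in[0,2LS]$ is nonincreasing.

For $X\in[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Ville's inequality, with high probability and for all $n$, each of $\sum_{s\le n}c_s(z_s)$ and $\sum_{s\le n}\bar c_s$ is at most twice the other plus $O(\log T)$. Put $m=\lceil t/2\rceil$. Using $\underline\alpha\le\alpha_s\lesssim1$ and Lemma A.2(1),

$$A_t\lesssim1+\sum_{s<t}\bar c_s\le1+3\sum_{s<m}\bar c_s\lesssim1+\sum_{s<m}c_s(x_s)\lesssim A_m .$$

Taking minima with $T^p$ finishes the proof. ∎

### A.2 A covering lemma

For a Borel set $\mathcal Z$, let $\operatorname{supp}(\mathcal Z)$ be the support of $\mathcal F$ restricted to $\mathcal Z$. Let $W_t=\{s:t/2\le s<t\}$. The case $k>1$ below handles tied arms, among which the observations may be divided arbitrarily.

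**Lemma A.4.** *Fix $k\ge1$ and $\mathcal Z$ with $\mathcal F(\mathcal Z)>0$. There is $\eta>0$ such that, with high probability, the following holds for all $t\in[\eta^{-1}\log T,T]$. If $I_1,\dots,I_k\subseteq W_t$ together contain all but at most $\eta t$ of the rounds $s\in W_t$ with $z_s\in\mathcal Z$, then every $z\in\operatorname{supp}(\mathcal Z)$ has an index $i$ with*

$$\|z\|^2\sum_{s\in I_i}z_sz_s^\top\succeq\eta t\,zz^\top .$$

*Proof.* Let $\mathcal P$ be the span of $\{z^{\otimes k}:z\in\operatorname{supp}(\mathcal Z)\}$ and let $m=\dim\mathcal P$. The case $m=0$ is trivial. Call a block of $m$ consecutive contexts *good* if:

- its contexts lie in $\mathcal Z\cap\operatorname{supp}(\mathcal Z)$ and their $k$th tensor powers span $\mathcal P$;
- for every subset $I$ of the block, all nonzero eigenvalues of $\sum_{s\in I}z_sz_s^\top$ are at least $\lambda$.

The first condition has positive probability: choose support points whose powers form a basis, and use that linear independence is an open condition. A block has finitely many subsets, so for small enough $\lambda>0$ it is good with some probability $\pi>0$.

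Suppose subspaces $E_1,\dots,E_k$ together contain a good block. Then they together contain $\operatorname{supp}(\mathcal Z)$. Otherwise, for a support point $z$ outside their union, choose $v_i\perp E_i$ with $\langle v_i,z\rangle\ne0$. The tensor $v_1\otimes\dots\otimes v_k$ is orthogonal to the powers of the block but not to $z^{\otimes k}\in\mathcal P$, a contradiction.

By Chernoff's inequality and a union bound, with high probability every $W_t$ with $C\log T\le t\le T$ contains at least $\pi t/(8m)$ disjoint good blocks. If $\eta\le\pi/(16m)$, at least $\pi t/(16m)$ of them lie inside $\bigcup_iI_i$. In each such block, $z$ lies in the span of the contexts indexed by some $I_i$. Those contexts satisfy $\|z\|^2\sum z_sz_s^\top\succeq\lambda zz^\top$. One index $i$ serves at least a $1/k$ fraction of the blocks. Sum over them, and decrease $\eta$ if necessary. ∎

## B Regret Upper Bounds

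### B.1 Uniform regret

**Lemma B.1.** *With high probability, $w_{t,i}(z)\lesssim\|z\|M_t^{-1/2}$ for all late $t$, all arms $i$, and all $z$ in the support of $\mathcal F$.*

*Proof.* Apply Lemma A.4 with $k=1$ and $\mathcal Z=\mathbb R^d$. By (2), there is a constant $\kappa_*\ge1$ such that at most $\eta t/2$ rounds before $t$ have $\kappa_s>\kappa_*$. In the other rounds, $g_{s,i}\le2h_s\le\kappa_*$ for all $i$.

Call one of these other rounds *wide* if $\max_iw_{s,i}^2>\kappa_*^2/M_s$. In a wide round a widest arm is eligible, so $w_{s,a_s}^2/\kappa_s\ge1/M_t$. By (4) and Lemma A.2(3), the number of wide rounds before $t$ is $\lesssim M_t\lesssim t^{1-\gamma/2}$. For late $t$ this is at most $\eta t/2$.

Let $I$ consist of the rounds in $W_t$ that have $\kappa_s\le\kappa_*$ and are not wide. For $\theta,\theta'\in\mathcal C_{t,i}$, Lemma A.4 and nesting give

$$\eta t\langle z,\theta-\theta'\rangle^2\le\|z\|^2\sum_{s\in I}\langle z_s,\theta-\theta'\rangle^2\le\frac{\|z\|^2\,t\,\kappa_*^2}{\underline\alpha^2M_{\lceil t/2\rceil}} .$$

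Now apply Lemma A.3. ∎

*Proof of Theorem 3.1(1).* Use (5) with $n=T$. By Lemmas A.2(2) and B.1, each late summand is $\lesssim\min\{\kappa_t,\sqrt M\}/M$. By (3),

$$A_{T+1}\lesssim1+TM^{-(1+\gamma)/2}\lesssim1+T^{1-(1+\gamma)p/2}+TA_{T+1}^{-(1+\gamma)/2}.$$

Thus $A_{T+1}\lesssim T^{2/(3+\gamma)}+T^{1-(1+\gamma)p/2}$, and Lemma A.2(1) bounds the regret. No constant so far depends on $\Theta$. ∎

### B.2 Regret at each parameter

Fix $\Theta$. For $J\subseteq[K]$, let $\mathcal Z_J$ be the set of contexts whose set of optimal arms is exactly $J$.

**Lemma B.2.** *With high probability, $\min_{i\in J}w_{t,i}(z)\lesssim_\Theta t^{-1/2}$ for all $\Theta$-late $t$, all $J$, and all $z\in\operatorname{supp}(\mathcal Z_J)$.*

*Proof.* It suffices to treat one $J$ with $\mathcal F(\mathcal Z_J)>0$. Apply Lemma A.4 to $\mathcal Z_J$ with $k=|J|$. Choose $\delta>0$ so that the contexts having some latent gap in $(0,\delta)$ have mass at most $\eta/8$. For $\Theta$-late $t$, discard three kinds of earlier rounds:

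- Rounds with such a context. With high probability there are at most $\eta t/4$, by Chernoff's inequality.
- Other rounds in which a suboptimal arm is played. By Lemma A.2 there are at most $\mathrm{Reg}(t)/(\underline\alpha\delta)\le\eta t/4$.
- Rounds with $\kappa_s>\kappa_*$. By (2) there are at most $\eta t/2$ for a large constant $\kappa_*$.

Every remaining round of $W_t$ with $z_s\in\mathcal Z_J$ belongs to one of the sets $I_i=\{s\in W_t:a_s=i,\ \kappa_s\le\kappa_*\}$, $i\in J$. So each support point $z$ has an $i\in J$ with $\|z\|^2V_{t,i}\succeq(\eta t\underline\alpha^2/\kappa_*)zz^\top$. Evaluating both quadratic forms at $V_{t,i}^{-1}z$ gives $\|z\|^2_{V_{t,i}^{-1}}\le\kappa_*L^2/(\eta t\underline\alpha^2)$. Apply Lemma A.1. ∎

*Proof of Theorem 3.1(2).* Exploration costs $\lesssim T^p$. Almost surely, each $z_t$ lies in $\mathcal Z_J\cap\operatorname{supp}(\mathcal Z_J)$ for some $J$. By Lemmas A.2(2) and B.2, a $\Theta$-late commitment round costs $\lesssim_\Theta t^{-1/2}$. These costs sum to $\widetilde O_\Theta(\sqrt T)$. ∎

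### B.3 Regret at almost every parameter

For $z\ne0$, define

$$G_i(z)=\max_{j\ne i}\frac{\langle z,\theta_j-\theta_i\rangle}{\|z\|},\qquad \mu(z)=\min_{i\ne j}\frac{|\langle z,\theta_i-\theta_j\rangle|}{\|z\|}.$$

Zero contexts contribute nothing to the regret or to $A_t$, and we ignore them.

**Lemma B.3.** *For every $\mathcal F$, almost every $\Theta\in\mathcal B$ has both of the following properties.*

1. *There is $C_\Theta$ such that $\mathcal F(\mu\le r)\le C_\Theta\,r\log^2(2+1/r)$ for all $r>0$.*
2. *There is $\delta>0$ such that, for each $i$, $\mathcal F$-almost every $z$ with $G_i(z)<\delta$ lies in the span of $\operatorname{supp}(\mathcal Z_{\{i\}})$.*

*Proof.* For each $z\ne0$, the set of $\Theta\in\mathcal B$ with $\mu(z)\le r$ has volume $O(r)$, uniformly in $z$. By Fubini's theorem, $\sum_{m\ge1}2^mm^{-2}\mathcal F(\mu\le2^{-m})$ is integrable over $\mathcal B$. It is thus finite almost everywhere, which gives part 1.

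For part 2, cover $\mathbb R^d\setminus\{0\}$ by the cones $Q_v=\{z\ne0:\langle z,v\rangle\ge\|z\|/\sqrt d\}$, where $v\in\{\pm e_1,\dots,\pm e_d\}$. Fix $i$ and $v$. For $\Theta\in\mathbb R^{dK}$, let $E(\Theta)$ be the span of $\operatorname{supp}(Q_v\cap\{G_i<0\})$. Its dimension is the rank of $\int_{Q_v\cap\{G_i<0\}}zz^\top d\mathcal F$, a Borel function of $\Theta$.

Let $\Theta_r$ be obtained by replacing $\theta_i$ with $\theta_i+rv$. The subspace $E(\Theta_r)$ is nondecreasing in $r$, so it is locally constant except at no more than $d$ values of $r$. By Fubini's theorem, almost every $\Theta$ has $E(\Theta_r)=E(\Theta)$ for some $r>0$.

If $z\in Q_v$ has $G_i(z)<r/\sqrt d$ under $\Theta$, then it has $G_i(z)<0$ under $\Theta_r$. Almost every such $z$ therefore lies in $E(\Theta)$, which is contained in the span of $\operatorname{supp}(\mathcal Z_{\{i\}})$. Let $\delta$ be the least value of $r/\sqrt d$ over the finitely many pairs $(i,v)$. ∎

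*Proof of Theorem 3.1(3).* Take $\Theta$ as in Lemma B.3. By Lemma B.1, there is a deterministic $M_0\lesssim_\Theta1$ such that all widths at $z_t$ are at most $\delta\|z_t\|/3$ whenever $t$ is late and $M_t\ge M_0$. For large $T$ we have $T^p\ge M_0$. Rounds with $A_t<M_0$, and rounds that are not $\Theta$-late, add $\lesssim_\Theta1$ to $A_{T+1}$.

Consider any other round. If $i$ is active, then for every $j$,

$$\langle z_t,\theta_j-\theta_i\rangle\le w_{t,i}(z_t)+w_{t,j}(z_t). \tag{6}$$

Hence $G_i(z_t)<\delta$, and almost surely $z_t$ lies in the span of $\operatorname{supp}(\mathcal Z_{\{i\}})$. The width $w_{t,i}(\cdot)$ is a seminorm. Applying Lemma B.2 to a fixed basis chosen from this support gives $w_{t,i}(z_t)\le\omega_t\|z_t\|$ for every active $i$. Here $\omega_t=C(\log T)^Ct^{-1/2}$, with $C$ depending on $\Theta$.

An arm maximizing $u_{t,j}$ is active, and its width bounds $c_t$. If two arms are active, (6) gives $\mu(z_t)\le2\omega_t$. Thus, with high probability,

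$$A_{T+1}\lesssim_\Theta1+\sum_{t\le T}\omega_t\mathbf 1\{\mu(z_t)\le2\omega_t\}.$$

By Lemma B.3(1), the right side has expectation $\lesssim_\Theta1+\sum_t\omega_t^2\lesssim_\Theta1$. Lemma A.2(1) completes the proof. ∎

## C Regret Lower Bounds

Taylor's theorem for $\psi$ bounds the divergence between Bernoulli laws with logits $s,s'$:

$$\mathrm{kl}(\sigma(s),\sigma(s'))\le\tfrac12(s-s')^2\max_{\zeta\text{ between }s,s'}\sigma'(\zeta). \tag{7}$$

We compute divergences between interaction laws by conditioning on the whole context sequence and the algorithm's random seed, and then applying the chain rule.

**Lemma C.1 (Two-point bound).** *Use either protocol. Let $\mathcal G$ be an event determined by the contexts, with $\mathbb P(\mathcal G)\ge1/2$. Let $P,P'$ be the interaction laws under $\Theta,\Theta'$ given $\mathcal G$, and suppose $\mathrm{KL}(P\|P')\le1/8$. Suppose that $T\mathcal F(\mathcal Z)\ge32$, and that on $\mathcal Z$ the latent gaps of each arm under $\Theta$ and $\Theta'$ sum to at least $\tau$. Then*

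$$\mathcal R_T(\Theta)+\mathcal R_T(\Theta')\ge\underline\alpha\,\tau\,T\mathcal F(\mathcal Z)/8 .$$

*Proof.* By Pinsker's inequality, the measure $\min\{P,P'\}$ has mass at least $3/4$. By Chebyshev's inequality, fewer than $T\mathcal F(\mathcal Z)/2$ contexts fall in $\mathcal Z$ with conditional probability at most $1/4$. On the remaining histories, which have mass at least $1/2$, the two regrets sum to at least $\underline\alpha\tau T\mathcal F(\mathcal Z)/2$. Multiply by $\mathbb P(\mathcal G)$. ∎

### C.1 Proof of Theorem 3.2(1)

Use the environment of Section 4, and let $\mathcal G$ be the event that $y_t=\max\{r_t,1/t\}$ for all $t$.

**Probability of $\mathcal G$.** For $x=2^{-j}\in[1/n,1]$, the count $|\{t\le n:r_t\le x\}|$ is binomial with mean $nx^\rho\ge n^{1-\rho}$. It exceeds twice its mean with probability at most $\exp(-n^{1-\rho}/3)$. Choose $n_0$ with

$$\sum_{n\ge n_0}(1+\log_2n)\exp(-n^{1-\rho}/3)\le1/2,$$

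and set $C_1=\max\{4,n_0\}$. Suppose that none of these deviations occurs for $n\ge n_0$. We check that each prefix of the sequence $\max\{r_t,1/t\}$ is admissible.

For $x<1/n$ the count is zero. For $x\ge1/n$ and $n\ge n_0$, rounding $x$ up to a power of two bounds it by $4nx^\rho$. For $x\ge1/n$ and $n<n_0$, it is at most $n\le C_1nx^\rho$. Hence $\mathbb P(\mathcal G)\ge1/2$.

**Curvature.** Set

$$\Delta=T^{-3\epsilon^2}M^{-1/2}(\log T)^{-2},\qquad \Theta'=\Theta(\Delta,\epsilon+\Delta).$$

Then $T^{-5/6}(\log T)^{-2}\le\Delta\le\epsilon$. Under both $\Theta^\epsilon$ and $\Theta'$, arm 2 has parameter $\theta(\varphi)$ with $0\le\varphi\le3\epsilon\le1$. By the definition of $\rho$,

$$-s_{t,2}\ge\cos(r_t-\varphi)\log\frac1{y_t}\ge\Big(1-\frac{r_t^2}2-5\epsilon^2\Big)\log\frac1{y_t}.$$

Since $y_t\ge r_t$, we have $r_t^2\log(1/y_t)\le1/(2e)$. Also $y_t\ge1/T$. On $\mathcal G$, every $\zeta$ between the two scores of arm 2 therefore satisfies

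$$\sigma'(\zeta)\le e^\zeta\le2y_t^{1-5\epsilon^2}\le2T^{5\epsilon^2}(r_t+1/t). \tag{8}$$

**Divergence.** By (1), each play of arm 2 under $\Theta^\epsilon$ costs at least $LS\epsilon r_t$. The assumption $\mathcal R_T(\Theta^\epsilon)\le M$ gives

$$\mathbb E_{\Theta^\epsilon}\Big[\sum_{t\le T}\mathbf 1\{a_t=2\}(r_t+1/t)\ \Big|\ \mathcal G\Big]\le\frac{2M}{LS\epsilon}+1+\log T=O(M\log T).$$

Only arm 2 differs between the two parameters, and its scores differ by at most $2LS\alpha_t\Delta=O(\Delta\log T)$. By (7) and (8),

$$\mathrm{KL}(P\|P')=O\big(T^{5\epsilon^2}\Delta^2M\log^3T\big)=O(1/\log T).$$

This is at most $1/8$ for $T\ge T_0$, uniformly in $\epsilon$ and $M$.

**Regret.** Let $\mathcal Z$ be the set of contexts with angle in $[\Delta/4,\Delta/2]$. Its mass is $(2^{-\rho}-4^{-\rho})\Delta^\rho$, so $T\mathcal F(\mathcal Z)\ge32$ for large $T$. On $\mathcal Z$, (1) shows that arm 2 has latent gap at least $LS\epsilon\Delta/4$ under $\Theta^\epsilon$. Every other arm has at least that gap under $\Theta'$. Lemma C.1 gives

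$$\mathcal R_T(\Theta^\epsilon)+\mathcal R_T(\Theta')\ge c'\epsilon T\Delta^{1+\rho}\ge\frac{c'\,T^{1-6\epsilon^2}}{M^{(1+\rho)/2}\log^5T}.\qquad∎$$

### C.2 Proof of Theorem 3.2(2)

Let $\alpha_t=1$, $\beta_t=0$ and $z_t=L(\cos r_t,\sin r_t)$, where the law of $r_t$ gives mass $m_r>0$ to every rational $r\in(0,1)$. Put $f_T(\vartheta)=\mathcal R_T(\Theta(\vartheta,1/3))$. This function is continuous: the interaction law is continuous in total variation by (7), and the realized regret is bounded and Lipschitz in $\vartheta$.

Fix a rational $r\in(0,1)$ and let $\vartheta_\pm=r\pm cT^{-1/2}$. For a small constant $c$, (7) bounds the divergence between the two laws by $1/8$. Apply Lemma C.1 with $\mathcal Z$ equal to the single context of angle $r$. By (1), $f_T(\vartheta_+)+f_T(\vartheta_-)\ge c'm_r\sqrt T$ for all large $T$.

Thus, for every $N$, the open set

$$\{\vartheta\in(0,1):f_T(\vartheta)>\sqrt T/\log T\text{ for some }T\ge N\}$$

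is dense. By Baire's theorem, some $\vartheta$ lies in all these sets. ∎

### C.3 Proof of Proposition 3.4

Let $2^{v_t}$ be the largest power of two dividing $t$, and set

$$z_t=Le_1,\qquad \alpha_t=1+\frac{v_t\log2}a,\qquad \beta_t=-\frac{v_t\log2}b .$$

Since $|\{t\le n:v_t\log2\ge x\}|\le ne^{-x}$, this is a fixed environment. It has $h_t=LS\alpha_t+|\beta_t|=LS+v_t(\log2)/\rho$.

Fix $\epsilon\in(0,1/2)$. For $j=1,2$, let $\Theta^{(j)}$ give arm $j$ the parameter $-(1-\epsilon)Se_1$ and all other arms $-Se_1$. Put $m=\lceil\log T/(1+\rho-2\epsilon)\rceil$. The rounds with $h_t\ge m$ form a union of bins, and their number $n$ is of order $Te^{-\rho m}$.

All scores in these rounds are at most $-(1-\epsilon)m$. The probability of any positive rating among them is therefore $O(Te^{-(1+\rho-\epsilon)m})=o(1)$. Run a binwise algorithm under both parameters with the same seed. With probability $1-o(1)$, it takes the same actions in these rounds. Each action costs at least $\epsilon LS$ under one of the parameters, so

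$$\mathcal R_T(\Theta^{(1)})+\mathcal R_T(\Theta^{(2)})=\Omega(n)=\Omega\big(T^{1-\rho/(1+\rho-2\epsilon)}\big).$$

Neither parameter depends on $T$. Letting $\epsilon\to0$ gives $p,q\ge1/(1+\rho)$. ∎

### C.4 Proof of Theorem 3.5

Let $U_\varphi$ rotate the first two coordinates by $\varphi$, acting on every arm of $\Theta$. For almost every $\Theta$, the projections of the arms onto this plane are distinct and no three are collinear. Fix such a $\Theta$. The constants below are uniform along its orbit, because $\mathcal F$ is rotation invariant and we use only $\underline\alpha\le\alpha_t=O(\log T)$.

**Separation.** Let $z_0$ be an outer normal of length $L$, within the plane, to an edge of the convex hull of the projections. Exactly two arms $i,j$ are optimal at $z_0$. The function $f(z)=\langle z,\theta_i-\theta_j\rangle$ vanishes at $z_0$ and has nonzero derivative there along the rotation.

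For $z$ near $z_0$ and small $\Delta$, the difference $f(U_{-\Delta}z)-f(z)$ thus has magnitude at least $3c|\Delta|$ and a sign determined by $\Delta$. The nearby contexts where $f(z)$ has the opposite sign and magnitude in $[c|\Delta|,2c|\Delta|]$ have mass $\Omega(|\Delta|)$. On them, the latent gaps of each arm under $\Theta$ and $U_\Delta\Theta$ sum to at least $c|\Delta|$. For arms other than $i,j$, this holds because their gaps are bounded below near $z_0$.

**Information.** Fix $\epsilon\in(0,1/3)$ and let

$$B_T=\{\varphi\in[0,2\pi):\mathcal R_T(U_\varphi\Theta)\le T^{1/3-\epsilon}\}.$$

The probability that some two latent utilities are within $T^{-1/3}$ is $O(T^{-1/3})$. At any other context, comparing distinct arms costs at least $\underline\alpha T^{-1/3}/2$. For $\varphi\in B_T$, the expected number of rounds with $a_t\ne b_t$ is therefore $O(T^{2/3})$.

Repeated pairs carry no information. By (7), the divergence from $U_\varphi\Theta$ to $U_{\varphi+\Delta}\Theta$ is at most $1/8$ whenever $|\Delta|\le\omega:=c'T^{-1/3}/\log T$, for a small constant $c'$.

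**Volume.** Suppose that $\varphi,\varphi+\Delta\in B_T$ and $|\Delta|\le\omega$. By Lemma C.1, either $T|\Delta|=O(1)$ or $T\Delta^2=O(T^{1/3-\epsilon})$. In both cases $|\Delta|=O(T^{-1/3-\epsilon/2})$. Covering the circle by arcs of length $\omega$ shows that $B_T$ has measure $O(T^{-\epsilon/2}\log T)$.

These measures are summable over powers of two. By the Borel–Cantelli lemma, almost every $\varphi$ lies in only finitely many of the sets $B_{2^m}$. Taking $\epsilon\to0$ along a sequence proves the claim for almost every point of the orbit. The exceptional set of parameters is Borel, since $\mathcal R_T$ is continuous as in Appendix C.2. Rotations preserve Lebesgue measure on $\mathcal B$, so Fubini's theorem shows that this set is null. ∎
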